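\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\caM}{\mathcal{M}}
\newcommand{\caG}{\mathcal{G}}
\newcommand{\caP}{\mathcal{P}}
\newcommand{\uh}{\underline{h}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\drift}{drift}

\newtheorem{thm}{Theorem}
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[DMPK equation without isotropy]
{Unique strong solutions of the DMPK equation without isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Butz proved that the transmission eigenvalues of an isotropic disordered wire
never collide and have the law of the unique strong solution of the DMPK
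equation. We remove the isotropy. For finitely many channels and bounded
Lipschitz coefficients, we allow correlated multiplicative noise and
nonnegative couplings that need not be symmetric. If every collapsed cluster
repels at least one of its two end particles with uniformly positive strength,
there is a unique strong solution from every initial condition, through
collisions of any order. For constant couplings and constant nondegenerate
noise this condition is also necessary. An explicit further inequality
excludes collisions. For transfer matrices of class $\beta=1,2$ that satisfy
H\"ormander's bracket condition, the transmission eigenvalues never collide at
positive length and solve an equation of the same form, with coefficients
depending on the eigenvectors. We also prove Butz's conjecture on general
processes with Coulomb repulsion.
\end{abstract}

\maketitle

\section{Introduction}

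The eigenvalues of Dyson's matrix Brownian motion \cite{Dy} are Brownian
particles that repel each other with a force inversely proportional to their
distance. Two features make this singular system tractable \cite{RS,CL,AGZ}.
The matrix increments are invariant under conjugation, so the eigenvectors
drop out. Also, the forces come from a convex potential, so two solutions
driven by the same noise cannot move apart. We study the corresponding problem
for disordered wires when both features are absent.

A wire with $N$ channels has a transfer matrix in one of the groups
\[
 \caG_2=\{\caM\in\C^{2N\times2N}:\caM^*\Sigma_z\caM=\Sigma_z\},\qquad
 \caG_1=\{\caM\in\caG_2:\Sigma_x\caM\Sigma_x=\overline{\caM}\},
\]
where $\Sigma_z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and
$\Sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ in
$N\times N$ blocks. The group $\caG_1$ describes wires with time-reversal
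symmetry. Every $\caM\in\caG_\beta$ can be written as
\begin{equation}\label{polar}
 \caM=\begin{pmatrix}U_+&0\\0&U_-\end{pmatrix}
 \begin{pmatrix}\cosh x&\sinh x\\\sinh x&\cosh x\end{pmatrix}
 \begin{pmatrix}V_+&0\\0&V_-\end{pmatrix}
\end{equation}
with $U_\pm,V_\pm$ unitary and $x$ diagonal with entries
$0\le x_1\le\dots\le x_N$. For $\beta=1$ one can take $U_-=\overline{U_+}$ and
$V_-=\overline{V_+}$. The \emph{transmission eigenvalues} are
$T_k=\cosh^{-2}x_k$, and their sum is the conductance \cite{Be}. As a function
of the length $s$ of the wire, we let
\begin{equation}\label{evolM}
 \dd\caM=\Big(X_0\,\dd s+\sum_{j=1}^mX_j\circ\dd B_j\Big)\caM ,
\end{equation}
where $X_0,\dots,X_m$ belong to the Lie algebra $\mathfrak g_\beta$ of
$\caG_\beta$, $B$ is a standard Brownian motion in $\R^m$, and $\circ$ denotes
the Stratonovich differential. The physical initial condition $\caM(0)=1$
gives the completely degenerate configuration $T_1=\dots=T_N=1$.

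In the model of Dorokhov \cite{Do} and Mello, Pereyra and Kumar \cite{MPK} the
noise is \emph{isotropic}, that is, invariant under conjugation by the unitary
elements of $\caG_\beta$. With $\gamma=\beta(N-1)+2$, this leads to the DMPK
equation, which in the variables $x_k$ reads
\begin{equation}\label{dmpk}
 \dd x_k=\frac{\dd B_k}{\sqrt\gamma}+\frac1\gamma\Big(\coth 2x_k+\frac\beta2
 \sum_{l\ne k}\big[\coth(x_k-x_l)+\coth(x_k+x_l)\big]\Big)\dd s .
\end{equation}
The main theorem of Butz \cite[Theorem 1]{Bu} makes three assertions for
$\beta=1,2$. Equation \eqref{dmpk} has a unique strong solution starting from
$x=0$. This solution has no collisions for $s>0$. Its law is that of the
process obtained from the isotropic matrix model. Butz proves the first two
assertions for all $\beta\ge1$, and conjectures that they hold for a class of
systems with variable Coulomb repulsion.

Microscopic models are not isotropic, and a deviation can survive even in the
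weak disorder limit of the Anderson model \cite{BBD}. Generalized DMPK
equations with channel-dependent couplings have therefore been proposed in the
physics literature \cite{MK,MG,Su}. We first derive the equation that belongs
to \eqref{evolM}. Put
\[
 \II=\{\pm1,\dots,\pm N\},\qquad x_{-k}=-x_k .
\]
By \eqref{polar}, $P=\caM\caM^*$ has the eigenvalues $\lambda_k=e^{2x_k}$,
$k\in\II$. Let $u_k$ be orthonormal eigenvectors, and write $X_j=H_j+A_j$ with
$H_j$ hermitian and $A_j$ skew-hermitian. With
$Y=X_0+\frac12\sum_{j\ge1}X_j^2$, It\^o's formula gives
\[
 \dd P=\sum_{j\ge1}(X_jP+PX_j^*)\dd B_j+\Big(YP+PY^*+\sum_{j\ge1}X_jPX_j^*\Big)\dd s .
\]
As long as the eigenvalues are simple, they are smooth functions of $P$, and
\[
 \dd\lambda_k=\langle u_k,\dd P\,u_k\rangle
 +\sum_{l\ne k}\frac{|\langle u_k,\dd P\,u_l\rangle|^2}{\lambda_k-\lambda_l}.
\]
Pass to $x_k=\frac12\log\lambda_k$ and expand the matrix products in the basis
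$(u_l)$. The terms with $l=k$ cancel the It\^o correction of the logarithm.
For $j\ge1$ and $l\ne k$, with $H=\langle u_k,H_ju_l\rangle$ and
$A=\langle u_k,A_ju_l\rangle$, the contribution to the drift of $x_k$ is
\[
 \frac{|H|^2-|A|^2}2+\frac{\lambda_l|H+A|^2}{2\lambda_k}
 +\frac{|(\lambda_k+\lambda_l)H-(\lambda_k-\lambda_l)A|^2}{2\lambda_k(\lambda_k-\lambda_l)}
 =|H|^2\,\frac{\lambda_k+\lambda_l}{\lambda_k-\lambda_l}-\mathrm{Re}(H\overline A).
\]
We arrive at the \emph{generalized DMPK equation}
\begin{equation}\label{gdmpk}
 \dd x_k=\sigma_k\cdot\dd B+\Big(b_k+\sum_{l\in\II\setminus\{k\}}c_{kl}\coth(x_k-x_l)\Big)\dd s,
 \qquad k=1,\dots,N,
\end{equation}
with the coefficients
\begin{equation}\label{coeff}
\begin{gathered}
 \sigma_k=\big(\langle u_k,H_ju_k\rangle\big)_{j=1}^m,\qquad
 c_{kl}=\sum_{j\ge1}|\langle u_k,H_ju_l\rangle|^2,\\
 b_k=\Big\langle u_k,\Big(H_0+\frac12\sum_{j\ge1}[H_j,A_j]\Big)u_k\Big\rangle .
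\end{gathered}
\end{equation}
These depend on the eigenvectors. Closed models replace them by prescribed
functions.

To cover both situations, we consider \eqref{gdmpk} with general progressively
measurable coefficients $\sigma_k(s,\omega,x)\in\R^m$, $b_k(s,\omega,x)\in\R$
and $c_{kl}(s,\omega,x)\ge0$, on a filtered probability space satisfying the
usual conditions. All bounds and Lipschitz constants are understood to be
uniform in $(s,\omega)$. We set $c_{kk}=0$ and
\begin{equation}\label{mirror}
 \sigma_{-k}=-\sigma_k,\qquad b_{-k}=-b_k,\qquad c_{-k,-l}=c_{kl},
\end{equation}
so that \eqref{gdmpk} holds for all $k\in\II$. We do \emph{not} assume
$c_{kl}=c_{lk}$.

Let $W$ be the set of nondecreasing vectors $(x_k)_{k\in\II}$ with
$x_{-k}=-x_k$, and let $h(x)=\min_{k<l}(x_l-x_k)$. Thus $h(x)>0$ means
$1>T_1>\dots>T_N>0$. A \emph{solution} is a continuous adapted $W$-valued
process such that, almost surely, $h(x(s))>0$ for almost every $s$, and on
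each compact subinterval of $(0,\infty)$ every term of the drift is integrable
and the equation holds. We speak of a \emph{unique strong solution} if, for
the given probability space and Brownian motion, a solution exists and any two
with the same initial value are indistinguishable. Initial values are
deterministic.

A \emph{block} is a set $I=[k,l]=\{j\in\II:k\le j\le l\}$ with $k,l\in\II$,
$k<l$. It is \emph{admissible} if $k$ and $l$ have the same sign or $k=-l$.
These are the blocks that can occur as maximal clusters of coinciding
particles. Put
\[
 \Delta_I=x_l-x_k,\qquad \rho_I=\sum_{j\in I}(c_{kj}+c_{lj}),\qquad
 a_I=|\sigma_l-\sigma_k|^2 .
\]
The quantity $\rho_I$ measures how strongly the block repels its own two end
particles. Our two conditions are that, for some $\kappa>0$ and every
admissible block $I$,
\begin{align}
 \rho_I&\ge\kappa&&\text{whenever }\Delta_I=0,\tag{R}\label{R}\\
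 \rho_I&\ge a_I/2&&\text{whenever }\Delta_I=0.\tag{N}\label{N}
\end{align}
Finally, let $\mathfrak h$ be the smallest Lie subalgebra of
$\mathfrak g_\beta$ that contains $X_1,\dots,X_m$ and satisfies
$[X_0,\mathfrak h]\subset\mathfrak h$.

\begin{thm}\label{main}
Let $N\in\mathbb N$.
\begin{enumerate}
\item[(a)] Let $\sigma$, $b$ and $c\ge0$ be bounded and Lipschitz in $x$. If
\eqref{R} holds, then \eqref{gdmpk} has a unique strong solution for every
$x(0)\in W$, in particular for $T_1(0)=\dots=T_N(0)=1$. If $c$ and $\sigma$
are constant and $\sigma_1,\dots,\sigma_N$ are linearly independent, then
\eqref{R} is also necessary for a solution to exist from every point of $W$.
\item[(b)] If the coefficients are as in \textup{(a)} and both \eqref{R} and
\eqref{N} hold, then almost surely $1>T_1(s)>\dots>T_N(s)>0$ for all $s>0$.
\item[(c)] Let $\beta\in\{1,2\}$, and suppose that $\mathfrak h$ contains all
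traceless elements of $\mathfrak g_\beta$. Let $\caM$ solve \eqref{evolM} with
any $\caM(0)\in\caG_\beta$. Then almost surely $1>T_1(s)>\dots>T_N(s)>0$ for
all $s>0$, and $x$ is the pathwise unique solution of \eqref{gdmpk} with the
coefficient processes \eqref{coeff}.
\end{enumerate}
\end{thm}

For nonrandom coefficients, the solution in (a) is a functional of $B$ and is
unique in law. Part (c) needs neither \eqref{R} nor \eqref{N}. The equation
there is in general not closed, and uniqueness refers to the given coefficient
processes. In the isotropic case it reduces to \eqref{dmpk}, so
Theorem~\ref{main} contains \cite[Theorem 1]{Bu}. Part (c) also covers the
Anderson model of $N$ coupled lines with white noise potentials, at any
disorder strength and any energy at which all channels propagate. That model
has only $N$ noise directions in a group of dimension $N(2N+1)$.

Equation \eqref{dmpk} itself is a radial Heckman--Opdam equation. Convexity
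methods handle such equations, and their rational versions, even for weak
repulsion \cite{CL,Sch,De}. The closest results for variable coefficients are
the following. Graczyk and Ma{\l}ecki \cite{GM} construct non-colliding strong
solutions from degenerate initial data. They assume symmetric pair
interactions, a monotonicity condition and a three-particle inequality. Do,
Ngo and Taguchi \cite{DNT} allow a Lipschitz noise matrix, for interior
initial data in a non-colliding regime. Ma{\l}ecki \cite{Ma} allows collisions
and couplings that depend on the whole configuration. His noise is diagonal
with matching variances at collisions, his forces are normal to the walls, and
his uniqueness theorem assumes a dissipative singular drift. For strictly
positive repulsion his solutions have no triple collisions at positive times;
see also \cite{AHM}. The papers \cite{GM,Ma} include square-root coefficients
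and vanishing repulsion, which Theorem~\ref{main}(a) does not.

Theorem~\ref{main}(a) requires no symmetry, monotonicity or matching of
variances, and under its hypotheses triple collisions do occur. When
$c_{kl}\ne c_{lk}$, the repulsion is oblique to the walls of $W$. Oblique
repulsion with constant coefficients in a quadrant was studied by L\'epingle
\cite{Le}, and asymmetric collisions through local times by Karatzas, Pal and
Shkolnikov \cite{KPS}. Condition \eqref{R} plays the part of the
completely-$\mathcal S$ condition for reflected Brownian motion \cite{TW}.

The main difficulty is uniqueness. With frozen couplings, the repulsion
preserves order and commutes with translations, so it contracts the maximum
norm (compare \cite{CT}). But this norm is not smooth, and multiplicative
noise creates local times at its edges. We proceed in two steps instead.
First, \eqref{R} implies that $\int h^{-p}\dd s$ is finite for some $p>1$
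(Lemma~\ref{apriori}). Second, along such paths the solution is a Lipschitz
function of its driving signal in a H\"older norm of exponent \emph{below}
$1/2$ (Lemma~\ref{stable}). Stochastic integrals can be estimated in that
norm.

Parts (a) and (b) are proved in Subsection~\ref{ssSDE} and part (c) in
Subsection~\ref{ssMatrix}. Subsection~\ref{ssConj} proves the conjecture of
\cite{Bu}.

\section{Rigorous analysis of the generalized DMPK process}

\subsection{The unique strong solution}\label{ssSDE}

The function $\coth u-1/u$ is odd, bounded and Lipschitz. After a change of
$b$, equation \eqref{gdmpk} therefore takes the form
\begin{equation}\label{coulomb}
 \dd x_k=\sigma_k\cdot\dd B+\Big(b_k+\sum_{l\ne k}\frac{c_{kl}}{x_k-x_l}\Big)\dd s,
 \qquad k\in\II .
\end{equation}
We treat at the same time the \emph{Dyson case}. There $\II=\{1,\dots,N\}$
with $N\ge2$, the set $W$ consists of all nondecreasing vectors,
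\eqref{mirror} is dropped, and all blocks are admissible. In both cases
$n=\#\II$. For configurations and couplings, $|\cdot|$ is the maximum norm.

\begin{thm}\label{sde}
In either case, let $\sigma,b,c$ be Lipschitz in $x$, let $\sigma$ and $b$ be
bounded at $x=0$, and let $0\le c_{kl}\le\bar c$. Assume that for every $r$
condition \eqref{R} holds on $\{|x|\le r\}$ with some $\kappa=\kappa_r>0$.
Then \eqref{coulomb} has a unique strong solution for every $x(0)\in W$, and
its drift is integrable up to $s=0$. If \eqref{N} holds as well, then almost
surely $h(x(s))>0$ for all $s>0$.
\end{thm}

The first two lemmas are deterministic. Let $w:[0,t]\to\R^{\II}$ be continuous
with $w(0)=0$, and let $c_{kl}:[0,t]\to[0,\bar c]$ be measurable. We say that
a continuous path $x:[0,t]\to W$ is \emph{driven by} $(w,c)$ if $h(x)>0$
almost everywhere and
\[
 \dd x_k=\dd w_k+\sum_{l\ne k}\frac{c_{kl}(s)}{x_k-x_l}\,\dd s
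\]
on compact subintervals of $(0,t]$, each term being integrable there. We begin
with an analogue of the oscillation inequality for reflection problems
\cite{Wi}.

\begin{lma}\label{osclemma}
If $x$ is driven by $(w,c)$, then
$\osc_Qx\le C(\osc_Qw+|Q|^{1/2})$ for every interval $Q\subset[0,t]$, with $C$
depending only on $n$ and $\bar c$.
\end{lma}

\begin{proof}
By continuity we may take $Q=[s_0,s_0+\delta^2]$ with $s_0,\delta>0$. Let
$d_k=\max_Qx_k-x_k(s_0)$, and let $d_k^-$ be the same quantity for the
predecessor of $k$, or $0$ if there is none. Whenever $x_k$ is above the level
$x_k(s_0)+d_k^-+\delta$, all lower particles are at distance at least
$\delta$, so the upward force on $x_k$ is at most $n\bar c/\delta$.
Integrating from the last visit to this level gives
\[
 d_k\le d_k^-+\delta+\osc_Qw+n\bar c\,\delta .
\]
Induction on $k$ bounds all the $d_k$. The downward displacements are bounded
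in the same way, starting from the highest particle.
\end{proof}

We write $[w]_\alpha$ for the $\alpha$-H\"older seminorm on $[0,t]$, and
$[w]_{\alpha,t}$ when $t$ varies.

\begin{lma}\label{stable}
Let $p>1$, $\frac1{1+p}<\alpha<\frac12$ and $t\le S$. Let $x$ and $y$ be driven
by $(w,c)$ and $(\tilde w,\tilde c)$. Put $\uh=\min\{h(x),h(y)\}$, and assume
\begin{equation}\label{Rbound}
 [w]_\alpha+[\tilde w]_\alpha+\int_0^t\uh^{-p}\,\dd s\le R .
\end{equation}
Then, with $C$ depending only on $n,\bar c,p,\alpha,R,S$,
\[
 \sup_{[0,t]}|x-y|\le|x(0)-y(0)|+C[w-\tilde w]_\alpha
 +n\int_0^t\frac{|c-\tilde c|}{\uh}\,\dd s .
\]
\end{lma}

\begin{proof}
By \eqref{Rbound} both drifts are integrable on $[0,t]$. Let $z=x-y$ and
$\varphi=w-\tilde w$. Then $z-\varphi$ is absolutely continuous, and almost
everywhere
\begin{equation}\label{diffeq}
 (z_k-\varphi_k)'=\sum_{l\ne k}q_{kl}(z_l-z_k)
 +\sum_{l\ne k}\frac{c_{kl}-\tilde c_{kl}}{y_k-y_l},\qquad
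 q_{kl}=\frac{c_{kl}}{(x_k-x_l)(y_k-y_l)} .
\end{equation}
Both paths are ordered, so $0\le q_{kl}\le\bar c\,\uh^{-2}$.

We split $\varphi$ into a part of bounded variation and a part that is small
where $\uh$ is small. For a dyadic subinterval $Q$ of $[0,t]$, let $e_Q$ be
the tent function of height one on $Q$. The Faber--Schauder expansion (see
\cite{Ci}) is
\[
 \varphi(s)=\frac st\varphi(t)+\sum_Q\varphi_Qe_Q(s),\qquad
 |\varphi_Q|\le[\varphi]_\alpha|Q|^\alpha ,
\]
where $\varphi_Q$ is the value of $\varphi$ at the midpoint of $Q$ minus the
mean of its values at the endpoints. Call $Q$ \emph{critical} if
$\min_Q\uh\le|Q|^{1/2}$. Let $\varphi^2$ be the sum over the noncritical
intervals, and let $\varphi^1=\varphi-\varphi^2$.

By Lemma~\ref{osclemma}, $\uh\le C|Q|^\alpha$ throughout a critical interval.
Each critical interval of length $\ell$ thus contributes at least
$C^{-1}\ell^{1-\alpha p}$ to the integral in \eqref{Rbound}, and there are at
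most $C\ell^{\alpha p-1}$ of them. Since $\alpha(1+p)>1$,
\[
 \sum_{Q\text{ critical}}|Q|^\alpha\le C\sum_{i\ge0}(2^{-i}t)^{\alpha(1+p)-1}\le C .
\]
As $\int|e_Q'|=2$, the function $\varphi^1$ is absolutely continuous, with
\begin{equation}\label{phi1}
 \int_0^t|(\varphi^1)'|\,\dd s\le C[\varphi]_\alpha .
\end{equation}
A noncritical interval containing $s$ has length less than $\uh(s)^2$. Summing
a geometric series, we get
\begin{equation}\label{phi2}
 |\varphi^2(s)|\le C[\varphi]_\alpha\min\{\uh(s)^{2\alpha},S^\alpha\}.
\end{equation}

The function $v=z-\varphi^2$ is absolutely continuous, and $v(0)=z(0)$. At
almost every time, $|v|'=\pm v_k'$ for an index and a sign with $|v|=\pm v_k$.
For this index $\pm\sum_lq_{kl}(v_l-v_k)\le0$. Inserting $z=v+\varphi^2$ in
\eqref{diffeq} therefore gives
\[
 |v|'\le|(\varphi^1)'|+2n\bar c\,\uh^{-2}|\varphi^2|+n|c-\tilde c|/\uh .
\]
We have $p>1/\alpha-1>2-2\alpha$, and hence $\uh^{2\alpha-2}\le1+\uh^{-p}$.
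Now integrate, and use \eqref{Rbound}, \eqref{phi1} and \eqref{phi2}.
\end{proof}

We next show that solutions satisfy \eqref{Rbound}. For a block $I=[k,l]$, let
$G_I(x)$ be the least distance between a particle in $I$ and one outside $I$,
with $G_\II=\infty$. We use three elementary facts. First,
\begin{equation}\label{nonadm}
 G_I\le\Delta_I\qquad\text{if $I$ is not admissible.}
\end{equation}
Indeed, if for instance $-l<k<0$, then
$G_I\le x_{|k|+1}-x_{|k|}\le x_l\le\Delta_I$. Second, let $I$ be admissible.
Move all its particles to $(x_k+x_l)/2$, and their mirror images accordingly.
This gives a point of $W\cap\{\Delta_I=0\}$ within distance $\Delta_I(x)$ of
$x$ and of no larger norm. So \eqref{R} and the Lipschitz condition give
\begin{equation}\label{collapse}
 \rho_I\ge\kappa-C\Delta_I .
\end{equation}
Third, the particles of $I$ push $x_l$ up and $x_k$ down. Where $h>0$, the
singular part of the drift of $\Delta_I$ therefore satisfies
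\begin{equation}\label{force}
 f_I:=\sum_{j\ne l}\frac{c_{lj}}{x_l-x_j}-\sum_{j\ne k}\frac{c_{kj}}{x_k-x_j}
 \ge\frac{\rho_I}{\Delta_I}-\frac{n\bar c}{G_I}.
\end{equation}

For the construction of solutions we allow all couplings to be multiplied by a
common factor.

\begin{lma}\label{apriori}
In addition to the hypotheses of the first assertion of Theorem~\ref{sde}, let
$\sigma,b$ be bounded and $\kappa$ independent of $r$. There is $p>1$ with the
following property. Let $\nu$ be a progressive process with values in
$[1,\Lambda]$, and let $x$ solve \eqref{coulomb}, with $\nu c$ in place of
$c$, up to a stopping time $\tau\le S$. Then
\[
 \E\int_0^\tau h(x(s))^{-p}\,\dd s\le C ,
\]
where $C$ depends only on the constants in the hypotheses, on $\Lambda$ and
$S$, and on a bound for $|x(0)|$.
\end{lma}

\begin{proof}
Put $\Theta=2+2n\bar c/\kappa$ and $\epsilon=1/(2+2\Theta)$. Call a block $J$
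\emph{isolated} if $G_J\ge\Theta\Delta_J$. By \eqref{nonadm}--\eqref{force},
where $h>0$,
\begin{equation}\label{isolated}
 f_J\ge\frac{\kappa}{2\Delta_J}-C\qquad\text{if $J$ is isolated.}
\end{equation}
For each block $I$ we construct a function comparable to $\Delta_I$ whose
gradient involves only isolated blocks.

Let $\xi_J$, indexed by the blocks $J\supseteq I$, be independent random
variables with a common smooth density supported in $[1,2]$. For a vector
$u=(u_J)_{J\supseteq I}$ with positive entries, define the deterministic
function
\[
 \mu(u)=\E\min_J\xi_Ju_J,\qquad\text{and put }u_*=\min_Ju_J .
\]
Substituting $\xi_Ju_J$ as integration variables shows that $\mu$ is smooth.
It is homogeneous of degree one, and $\partial_J\mu$ is the expectation of
$\xi_J$ on the event that $J$ attains the minimum. Hence
\[
 u_*\le\mu\le2u_*,\qquad\partial_J\mu\ge0,\qquad1\le\sum_J\partial_J\mu\le2,
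 \qquad\partial_J\mu=0\ \text{ if }u_J>2u_* .
\]
Its second derivatives are bounded by $C/u_*$. To see this, scale to $u_*=1$,
replace all entries larger than $3$ by $3$, which changes no derivative, and
use compactness. Now set
\[
 F_I(x)=\mu(u),\qquad u_J=\epsilon^{\#J}\Delta_J(x),\qquad\text{so that}\quad
 \epsilon^n\Delta_I\le F_I\le2\Delta_I .
\]

Suppose that $\partial_J\mu>0$. If $J'$ is obtained from $J$ by adding one
neighbour, then $u_J\le2u_{J'}$, that is,
$\Delta_{J'}\ge(1+\Theta)\Delta_J$. So $J$ is isolated. Moreover
$\Delta_J\le2\epsilon^{-n}F_I$. By \eqref{isolated}, the singular forces
contribute at least $\nu(\kappa_1/F_I-C)$ to the drift of $F_I(x)$, where
$\kappa_1=\kappa\epsilon^{2n}/4$.

The It\^o correction is at most $C/F_I$ in absolute value. It vanishes outside
the set
\[
 E_I=\{u_J\le2u_I\text{ for some }J\supsetneq I\},
\]
because $\mu$ is locally a multiple of $u_I$ there. Altogether, at times when
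$h>0$,
\begin{equation}\label{driftF}
 \drift F_I\ge\frac{\kappa_1\nu-C_1\mathbf 1_{E_I}}{F_I}-C_1\nu,\qquad
 \frac{\dd\langle F_I\rangle}{\dd s}\le C_1 ,
\end{equation}
with $\kappa_1,C_1>0$ \emph{independent of $\Lambda$}. On $E_I$, some
$J\supsetneq I$ has $\Delta_J\le2\epsilon^{-2n}F_I$.

Choose $p=1+\min\{\frac12,\kappa_1/C_1\}$. Let $\chi$ be smooth and
nondecreasing, with $\chi=0$ on $[0,\frac12]$ and $\chi=1$ on $[1,\infty)$.
For $\delta>0$ put
\[
 \Psi(v)=\int_0^v\chi(v'/\delta)\,(v')^{1-p}\,\dd v' .
\]
Then $0\le\Psi(v)\le C(1+v)$ and $\Psi''(v)\ge-(p-1)\Psi'(v)/v$. The function
$\Psi(F_I)$, extended by zero, is smooth on $\R^\II$ and has a bounded
gradient. By \eqref{driftF}, for almost every $s$,
\begin{align*}
 \drift\Psi(F_I)&\ge\chi(F_I/\delta)F_I^{1-p}
 \Big(\frac{\kappa_1}{2F_I}-\frac{C_1\mathbf 1_{E_I}}{F_I}-C_1\Lambda\Big)\\
 &\ge\frac{\kappa_1}4\chi(F_I/\delta)F_I^{-p}-C\sum_{J\supsetneq I}\Delta_J^{-p}-C ,
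\end{align*}
with $C$ independent of $\delta$. Lemma~\ref{osclemma} gives
$\E\sup_{s\le\tau}|x(s)|\le C$. Apply It\^o's formula on
$[s_0\wedge\tau,\tau]$, take expectations, and let $s_0$ and $\delta$ decrease
to zero. By monotone convergence,
\[
 \E\int_0^\tau\Delta_I^{-p}\,\dd s\le C+C\sum_{J\supsetneq I}\E\int_0^\tau\Delta_J^{-p}\,\dd s .
\]
The sum is empty for $I=\II$. Downward induction on $\#I$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sde}]
In Steps 1--3 we assume that $\sigma,b$ are bounded and that $\kappa$ does not
depend on $r$. Fix $S>0$, take $p$ from Lemma~\ref{apriori}, and choose
$\alpha\in(\frac1{1+p},\frac12)$.

\emph{Step 1: approximate solutions.}
Put $\Lambda=1+(2C_1+1)/\kappa_1$. For $0<\eta\le1$, let
$\nu_\eta:W\to[1,\Lambda]$ be Lipschitz, equal to $\Lambda$ on $\{h\le\eta\}$
and to $1$ on $\{h\ge2\eta\}$. Set $\nu_0=1$. For $\eta>0$, consider
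\eqref{coulomb} with couplings $\nu_\eta c$ and initial values
$x_k^\eta(0)=x_k(0)+k\eta$. Its coefficients are bounded and Lipschitz on each
set $\{h\ge1/i\}$. For large $i$, it therefore has a unique strong solution
$x^\eta$ up to the first time $\zeta_i$ at which $h=1/i$.

By \eqref{driftF}, for every block $I$,
\[
 \drift\log F_I\ge\frac{\kappa_1\nu_\eta-2C_1}{F_I^2}-\frac{C_1\Lambda}{F_I}\ge-C_\eta .
\]
Indeed, if $\Delta_I\le\eta$ the first numerator is at least $1$, and
otherwise $F_I\ge\epsilon^n\eta$. So $\E\sum_I\log F_I$, evaluated at
$S\wedge\zeta_i$, is bounded below uniformly in $i$. The positive parts of the
logarithms have bounded expectation by Lemma~\ref{osclemma}, and on
$\{\zeta_i\le S\}$ one of the logarithms is at most $\log(2/i)$. Hence
$\Prob(\zeta_i\le S)\to0$, and $x^\eta$ exists for all times.

\emph{Step 2: comparison.}
Let $x$ and $y$ solve \eqref{coulomb} up to a stopping time $\tau\le S$, with
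couplings $\nu_{\eta'}c$ and $\nu_{\eta''}c$, where $0\le\eta',\eta''\le\eta$.
Let $w=\int\sigma(x)\cdot\dd B+\int b(x)\dd s$, stopped at $\tau$, and define
$\tilde w$ from $y$ in the same way. These processes are H\"older continuous
of every order below $1/2$. The left side of \eqref{Rbound} is therefore a
continuous adapted function of $t\le\tau$ that starts at $0$. Let $\tau_R$ be
the minimum of $\tau$ and the first time it reaches $R$. By
Lemma~\ref{apriori} and Kolmogorov's criterion,
\begin{equation}\label{tauR}
 \Prob(\tau_R<\tau)\le C/R ,
\end{equation}
uniformly in $\eta',\eta''$ and in bounded initial values.

Put $z^*(t)=\sup_{s\le t\wedge\tau_R}|x(s)-y(s)|$, which is bounded by
Lemma~\ref{osclemma}. Let $\varphi$ be $w-\tilde w$ stopped at $\tau_R$. The
couplings along the two paths differ by at most
$C|x-y|+C\mathbf 1_{\{\uh<2\eta\}}$, and
\[
 \int_0^{\tau_R}\mathbf 1_{\{\uh<2\eta\}}\,\uh^{-1}\dd s\le(2\eta)^{p-1}R,\qquad
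 \int_0^{\tau_R}\uh^{-1}\dd s\le S+R .
\]
Write $\delta_0=|x(0)-y(0)|+\eta^{p-1}$. Lemma~\ref{stable}, with
$\Lambda\bar c$ in place of $\bar c$, gives
\[
 z^*(t)\le C_R(\delta_0+[\varphi]_{\alpha,t})+C\int_0^{t\wedge\tau_R}z^*\,\uh^{-1}\dd s .
\]
By Gronwall's lemma, applied path by path,
\begin{equation}\label{pathwise}
 z^*(t)\le C_R(\delta_0+[\varphi]_{\alpha,t}).
\end{equation}

Choose $q$ with $\frac12-\frac2q>\alpha$. The inequalities of
Burkholder--Davis--Gundy and H\"older show that, for $s_1<s_2\le t$,
\[
 \E|\varphi(s_2)-\varphi(s_1)|^q\le C(s_2-s_1)^{q/2-1}\int_0^t\E z^*(s)^q\,\dd s .
\]
Kolmogorov's criterion \cite[Theorem I.2.1]{RY}, applied on $[0,S]$ to
$\varphi(\cdot\wedge t)$, gives
$\E[\varphi]_{\alpha,t}^q\le C\int_0^t\E z^*(s)^q\dd s$. We insert this in
\eqref{pathwise} and use Gronwall's lemma again:
\begin{equation}\label{cauchy}
 \E\sup_{s\le\tau_R}|x(s)-y(s)|^q\le C_R\big(|x(0)-y(0)|+\eta^{p-1}\big)^q .
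\end{equation}
For $\eta=0$, \eqref{tauR} and \eqref{cauchy} prove pathwise uniqueness up to
any stopping time.

\emph{Step 3: existence.}
The same two estimates show that $x^\eta$ converges as $\eta\to0$, uniformly
on $[0,S]$ in probability, to a continuous adapted $W$-valued process $x$.
Pass to an almost surely convergent sequence. Lemma~\ref{apriori} and Fatou's
lemma give $\E\int_0^Sh(x)^{-p}\dd s<\infty$, so $h(x)>0$ almost everywhere.
The singular drift terms of $x^\eta$ thus converge
$\dd s\otimes\Prob$-almost everywhere to those of \eqref{coulomb}. They are
bounded in $L^p$, so they converge in $L^1$. The other terms converge because
$\sigma$ and $b$ are bounded and Lipschitz. Hence $x$ is a solution.

\emph{Step 4: unbounded coefficients.}
Compose the coefficients with the map that truncates every coordinate to
$[-r,r]$. This map preserves $W$ and each set $\{\Delta_I=0\}$, so Steps 1--3
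apply. By uniqueness up to stopping times, the solutions for different $r$
agree with each other, and with any solution of \eqref{coulomb}, until $|x|$
reaches the smaller level. The constant in Lemma~\ref{osclemma} does not
depend on $r$, so
\[
 \sup_{s\le t}|x(s)|\le|x(0)|+C\sup_{s\le t}|w(s)|+C\sqrt S\qquad(t\le S).
\]
Since $\sigma$ and $b$ grow at most linearly, Doob's inequality and Gronwall's
lemma bound $\E\sup_{s\le S}|x(s)|^2$ uniformly in $r$. There is thus no
explosion, and the first assertion follows. For nonrandom coefficients, all
approximations are adapted functionals of $B$ that do not depend on the
probability space. The same is then true of $x$, and its law is unique.

\emph{Step 5: absence of collisions.}
The set of times at which $h>0$ is open and dense. If there is a collision at
a positive time, there is therefore a time $\zeta>0$ with $h(x(\zeta))=0$ and
$h>0$ just before $\zeta$. Let $I$ be a maximal cluster of coinciding
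particles at time $\zeta$. It is admissible by \eqref{nonadm}. For suitable
rational $\delta,r>0$ and every $\delta'>0$, the path lies in
\begin{equation}\label{region}
 \{\Delta_I<\delta',\ G_I>\delta,\ |x|<r\}
\end{equation}
from some rational time before $\zeta$ until $\zeta$. So it suffices to find,
for each $I,\delta,r$, a $\delta'$ such that after a given deterministic time
$\Delta_I$ almost surely does not pass from a positive value to zero without
$x$ leaving \eqref{region}.

By \eqref{R}, \eqref{N} and the argument for \eqref{collapse}, we have
$\rho_I\ge\rho_*-C\Delta_I$ on $\{|x|<r\}$, where
$\rho_*=\max\{\kappa_r,a_I/2\}$. By \eqref{force}, the drift of $\Delta_I$ in
\eqref{region} is at least $\rho_*/\Delta_I-C_2$, with $C_2>0$ independent of
$\delta'$. Put $\theta=C_2/\kappa_r$, $\delta'=1/\theta$, and let
$\psi'(v)=e^{\theta v}/v$. For $0<\Delta_I<\delta'$,
\[
 \drift\psi(\Delta_I)\ge\psi'(\Delta_I)
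 \Big(\frac{\rho_*-a_I/2}{\Delta_I}+\frac{\theta a_I}2-C_2\Big)
 \ge\psi'(\Delta_I)(\theta\rho_*-C_2)\ge0 .
\]
Until $x$ leaves \eqref{region} or $\Delta_I$ vanishes, $\psi(\Delta_I)$ is
thus a local submartingale that is bounded above. It almost surely does not
tend to $-\infty=\psi(0+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(a)} and \textup{(b)}]
After Theorem~\ref{sde}, only the necessity of \eqref{R} remains. If $c$ is
constant and \eqref{R} fails, some admissible block $I=[k,l]$ has $\rho_I=0$.
Choose $x(0)\in W$ with $\Delta_I=0<G_I$. The particles $k$ and $l$ feel no
force from inside $I$. Any solution would therefore satisfy
$\Delta_I(s)=(\sigma_l-\sigma_k)\cdot B(s)+O(s)$ as $s\to0$. Since
$\sigma_l\ne\sigma_k$, this is negative at arbitrarily small times by the law
of the iterated logarithm, which contradicts $x(s)\in W$.
\end{proof}

\begin{rem}
In the Dyson case take $N=3$, $\sigma_k\cdot\dd B=\dd B_k$, $b=0$ and
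\[
 c_{21}=c_{23}=1,\qquad c_{12}=c_{32}=0,\qquad c_{13}=c_{31}=\theta>0 .
\]
Then \eqref{R} holds, and \eqref{N} holds for both neighbouring pairs. The
process $(x_3-x_1)/\sqrt2$ is a Bessel process of dimension $1+2\theta$.
Triple collisions occur at positive times exactly when $\theta<1/2$, that is,
exactly when \eqref{N} fails for the block $[1,3]$. So the constant in
\eqref{N} cannot be lowered, and it is not enough to impose \eqref{N} on
neighbours.
\end{rem}

\subsection{Identification with the matrix process}\label{ssMatrix}

The coefficients \eqref{coeff} need not satisfy \eqref{N}, so we exclude
collisions of the matrix process by a separate argument. By \eqref{polar},
\[
 P=\caM\caM^*=\exp\begin{pmatrix}0&2Z\\2Z^*&0\end{pmatrix},\qquad Z=U_+xU_-^* .
\]
Here $Z$ ranges over all complex $N\times N$ matrices if $\beta=2$, and over
the symmetric ones if $\beta=1$. Thus $Z$ is a global chart, with values in
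$\R^d$, of the manifold $\caP=\{gg^*:g\in\caG_\beta\}$, where $d=2N^2$ or
$d=N^2+N$ respectively. The group acts transitively on $\caP$ by
$g\cdot P=gPg^*$, with compact stabilizers. So $\caP$ carries an invariant
Riemannian volume, denoted by $\vol$.

\begin{lma}\label{codim}
The set $\{P\in\caP:h(x)=0\}$ is a finite union of smooth submanifolds of
codimension at least two.
\end{lma}

\begin{proof}
We use two facts from \cite{BCR}. A semialgebraic set of dimension $e$ is a
finite union of smooth submanifolds of dimension at most $e$. If all nonempty
fibres of a semialgebraic map have dimension at least $f$, the dimension of
the image is at most that of the domain minus $f$.

In the chart $Z$, our set is the union of the images under
$(U_+,U_-,x)\mapsto U_+xU_-^*$ of the walls $x_1=0$ and $x_k=x_{k+1}$. On each
wall, $x$ has $N-1$ parameters.

For $\beta=1$ we have $Z=U_+xU_+^T$, and the domain has dimension $N^2+N-1$.
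The fibres have dimension at least one. On the first wall we may change the
phase of the first column of $U_+$, and on the other walls we may apply a real
rotation to columns $k$ and $k+1$.

For $\beta=2$ the domain has dimension $2N^2+N-1$, and the fibres have
dimension at least $N+1$. We may always multiply $U_+$ and $U_-$ on the right
by the same diagonal unitary matrix. In addition, we may change the phase of
the first column of $U_+$ alone if $x_1=0$, and rotate columns $k,k+1$ of both
matrices if $x_k=x_{k+1}$.

In both cases the image has dimension at most $d-2$.
\end{proof}

Non-attainability of submanifolds under nondegeneracy assumptions on the noise
is classical \cite{Fr}. For almost every starting point we need no such
assumption. The proof rests on L\'evy's theorem that the range of planar
Brownian motion has area zero; see \cite[Chapter 2]{MP}.

\begin{lma}\label{polarlemma}
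Let $g$ solve \eqref{evolM} with $g(0)=1$, for arbitrary
$X_0,\dots,X_m\in\mathfrak g_\beta$. Let $\Gamma\subset\caP$ be a smooth
submanifold of codimension at least two. Then for $\vol$-almost every
$P\in\caP$, almost surely $g(s)\cdot P\notin\Gamma$ for all $s\ge0$.
\end{lma}

\begin{proof}
We can cover $\Gamma$ by countably many compact pieces of smooth graphs over
$d-2$ of the coordinates. After straightening such a graph, we may assume that
$\Gamma=O\times\{0\}$ with $O$ compact, in global coordinates
$(u,v)\in\R^{d-2}\times\R^2$. Put
\[
 K_t=\bigcup_{s\le t}g(s)^{-1}\cdot\Gamma .
\]
By Fubini's theorem it suffices to show that $\vol K_t=0$ almost surely for
all $t$. Each of the processes $g(it+\cdot)g(it)^{-1}$ has the law of $g$. The
invariance of the volume therefore gives, for $j\in\mathbb N$,
\begin{equation}\label{subadd}
 \vol K_{jt}\le\sum_{i=0}^{j-1}\vol K_t^{(i)},
\end{equation}
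where the $K_t^{(i)}$ are copies of $K_t$.

For small $t$, let $\Omega_t$ be the event
\[
 \sup_{s\le t}|B(s)|\le t^{2/5},\qquad
 \sup_{s\le t}\Big\|g(s)^{-1}-1+\sum_{j\ge1}X_jB_j(s)\Big\|\le t^{3/4}.
\]
The second supremum has $L^8$ norm $O(t)$, by the linear equation for $g^{-1}$
and the Burkholder--Davis--Gundy inequality. Hence $\Prob(\Omega_t^c)=O(t^2)$.

Let $L_u:\R^m\to\R^2$ send $y$ to the $v$-component of the infinitesimal
action of $-\sum_jy_jX_j$ at the point $(u,0)$. This linear map depends
smoothly on $u$. On $\Omega_t$, Taylor's formula shows that for $s\le t$ and
$u_0\in O$, the point $(u,v)=g(s)^{-1}\cdot(u_0,0)$ satisfies
\[
 |u-u_0|\le Ct^{2/5},\qquad v=L_{u_0}B(s)+O(t^{3/4})=L_uB(s)+O(t^{3/4}).
\]
So the section of $K_t$ over $u$ lies within distance $Ct^{3/4}$ of the curve
$L_uB([0,t])$. It is empty unless $u$ belongs to a fixed compact set $O'$. By
Brownian scaling,
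\[
 \E[\vol K_t;\Omega_t]\le Ct\int_{O'}\E\,\mathrm{area}
 \big\{v:\mathrm{dist}(v,L_uB([0,1]))\le Ct^{1/4}\big\}\,\dd u .
\]
The compact set $L_uB([0,1])$ has area zero. This is L\'evy's theorem if $L_u$
has rank two, and otherwise the set lies in a line. The areas in the integral
are bounded by $C(1+\sup_{s\le1}|B(s)|)^2$. By dominated convergence, the
right side is $o(t)$.

Now take $t=1/j$ in \eqref{subadd}. For every $\delta>0$,
\[
 \Prob(\vol K_1>\delta)\le j\,\Prob(\Omega_{1/j}^c)
 +\frac j\delta\,\E[\vol K_{1/j};\Omega_{1/j}]\longrightarrow0 .
\]
Thus $\vol K_1=0$ almost surely, and \eqref{subadd} extends this to all times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}\textup{(c)}]
The process $P(s)$ is a diffusion on $\caP$ with generator
$\mathcal L=V_{X_0}+\frac12\sum_{j\ge1}V_{X_j}^2$, where $V_X(P)=XP+PX^*$ and
$[V_X,V_{X'}]=-V_{[X,X']}$. The hermitian elements of $\mathfrak g_\beta$ are
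traceless, so they lie in $\mathfrak h$. Their exponentials move the identity
to every point of $\caP$. The connected group with Lie algebra $\mathfrak h$
therefore acts transitively, and the fields $V_X$, $X\in\mathfrak h$, span
every tangent space. This is the bracket condition under which H\"ormander's
theorem \cite{Ho} asserts that $\partial_s-\mathcal L^*$ is hypoelliptic. In
particular, the law of $P(s_0)$ is absolutely continuous for almost every
$s_0>0$.

Apply the Markov property at a sequence of such times decreasing to zero.
Lemmas~\ref{codim} and~\ref{polarlemma} show that almost surely $h(x(s))>0$
for all $s>0$. All $2N$ eigenvalues of $P(s)$ are then simple, so the
calculation in the introduction is valid on $(0,\infty)$. The coefficients
\eqref{coeff} do not depend on the phases of the eigenvectors. They are
bounded and adapted, and continuous for $s>0$. Ordered eigenvalues depend
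continuously on the matrix, so $x$ is also continuous at $s=0$. Hence $x$ is a
solution.

Let $y$ be another solution with the same coefficient processes and initial
value. Then $z=x-y$ is locally absolutely continuous on $(0,\infty)$. Since
$\coth$ decreases on each half-line, $z_k'=\sum_lq_{kl}(z_l-z_k)$ almost
everywhere, with $q_{kl}\ge0$. As in the proof of Lemma~\ref{stable}, $|z|$ is
nonincreasing. It tends to zero as $s\to0$, so $z=0$.
\end{proof}

\begin{rem}[The isotropic wire]
In the model of \cite{Bu} we have $X_0=0$ and $\sum_jX_j^2=0$, so the It\^o
and Stratonovich equations agree. The $X_j$ span $\mathfrak g_\beta$, and each
is hermitian or skew-hermitian, so $b=0$. The upper right block $\mathfrak b$
of $\sum_jX_jB_j(1)$ has centred circular complex Gaussian entries, of
variance $2/\gamma$ on the diagonal and $\beta/\gamma$ off it. They are
independent, except that $\mathfrak b=\mathfrak b^T$ for $\beta=1$. For fixed
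$U_\pm$ as in \eqref{polar}, $\tilde{\mathfrak b}=U_+^*\mathfrak bU_-$ has the
same law as $\mathfrak b$. With $u_{\pm k}=2^{-1/2}(U_+e_k,\pm U_-e_k)$,
\[
 \sum_j\langle u_k,H_ju_{\pm l}\rangle B_j(1)
 =\tfrac12\big(\pm\tilde{\mathfrak b}_{kl}+\overline{\tilde{\mathfrak b}_{lk}}\big)
 \qquad(k,l>0).
\]
Taking covariances gives $\sigma_k\cdot\sigma_l=\delta_{kl}/\gamma$,
$c_{k,-k}=1/\gamma$, and $c_{k,\pm l}=\beta/(2\gamma)$ for $l\ne k$. By
L\'evy's characterization, $x$ solves \eqref{dmpk} with the independent
Brownian motions $\sqrt\gamma\int\sigma_k\cdot\dd B$. Equation \eqref{dmpk}
satisfies \eqref{R} for $\beta>0$ and \eqref{N} for $\beta\ge1$. This recovers
all three assertions of \cite[Theorem 1]{Bu}.
\end{rem}

\begin{rem}[The Anderson model]
Consider the equation
\[
 -\psi''+\mathsf H\psi+\lambda\,\mathrm{diag}(\dot B_1,\dots,\dot B_N)\psi=E\psi .
\]
Here $\lambda\ne0$, $\mathsf H$ is a real symmetric matrix whose off-diagonal
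entries define a connected graph, and $E>\max\mathrm{spec}\,\mathsf H$. The
transfer matrix of $(\psi,\psi')$ solves \eqref{evolM} in
$\mathrm{Sp}(2N,\R)$, with
\[
 X_0=\begin{pmatrix}0&1\\\mathsf H-E&0\end{pmatrix},\qquad
 X_j=\lambda\begin{pmatrix}0&0\\\Pi_j&0\end{pmatrix},\qquad\Pi_j=e_je_j^T .
\]
Passing to the amplitudes $(2\mathsf k)^{-1/2}(\mathsf k\psi\mp i\psi')$, with
$\mathsf k=(E-\mathsf H)^{1/2}$, conjugates this group to $\caG_1$. The
bracket condition follows from a computation of the kind used in \cite{GoM}:
\begin{gather*}
 [X_0,X_j]=\lambda\begin{pmatrix}\Pi_j&0\\0&-\Pi_j\end{pmatrix},\\
 [X_0,[X_0,X_j]]=\lambda\begin{pmatrix}0&-2\Pi_j\\
 (\mathsf H-E)\Pi_j+\Pi_j(\mathsf H-E)&0\end{pmatrix}.
\end{gather*}
The first brackets span the diagonal Cartan subalgebra, so $\mathfrak h$
contains the root components of each of its elements. It thus contains the
root spaces of $\pm2e_j$, and those of $-e_i-e_j$ for all edges $\{i,j\}$.
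Brackets of these give $\pm(e_i-e_j)$ for all edges, and then all roots,
because the graph is connected. So $\mathfrak h$ is the whole Lie algebra, and
Theorem~\ref{main}(c) applies.
\end{rem}

\subsection{The conjecture on general Coulomb repulsion}\label{ssConj}

The last subsection of \cite{Bu} concerns the system
\begin{equation}\label{conjeq}
 \dd x_k=D_k(x)\dd B_k+v_k(x)\dd s+\sum_{l\ne k}\frac{c_{kl}(x)}{x_k-x_l}\dd s,
 \qquad k=1,\dots,N.
\end{equation}
The functions $D_k$ and $v_k$ are Lipschitz on $\R^N$. The $c_{kl}$ are real,
bounded and twice differentiable with bounded derivatives. For every
permutation $\pi$, with $x_\pi=(x_{\pi(1)},\dots,x_{\pi(N)})$, it is assumed
that
\begin{gather}
 c_{\pi(k)\pi(l)}(x)=c_{kl}(x_\pi),\qquad v_{\pi(k)}(x)=v_k(x_\pi),\label{sym}\\
 c_{kl}+c_{lk}\ge\tfrac12(D_k^2+D_l^2)\quad\text{when $|x_k-x_l|$ is sufficiently small.}\label{rep}
\end{gather}
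Both statements of the next theorem are conjectured there under these
hypotheses. The second turns out to need fewer of them.

\begin{thm}\label{conj}
Assume the hypotheses above.
\begin{enumerate}
\item[(i)] For $x_1(0)<\dots<x_N(0)$, equation \eqref{conjeq} has a unique
strong solution, and almost surely it is strictly ordered for all $s\ge0$.
\item[(ii)] If all $c_{kl}$, $k\ne l$, are positive, then for
$x_1(0)\le\dots\le x_N(0)$ there is a unique strong solution, and almost
surely it is strictly ordered for all $s>0$. This remains true without
\eqref{sym}, and for $c_{kl}$ that are only bounded and Lipschitz.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $N\ge2$. In (ii), every block $I=[k,l]$ has
$\rho_I\ge c_{kl}+c_{lk}$ and $a_I=D_k^2+D_l^2$. Positivity and continuity
give \eqref{R} on bounded sets, and \eqref{rep} gives \eqref{N}. So (ii)
follows from Theorem~\ref{sde}.

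In (i) the couplings may vanish or be negative. By \eqref{sym},
$c_{kl}-c_{lk}$ vanishes on $\{x_k=x_l\}$. Its gradient is bounded and
Lipschitz, so $(c_{kl}-c_{lk})/(x_k-x_l)$ extends to a bounded Lipschitz
function. Moving the antisymmetric part of $c$ into $v$ preserves \eqref{sym}
and \eqref{rep}. We may therefore assume $c_{kl}=c_{lk}$, and then
$c_{kl}\ge0$ near $\{x_k=x_l\}$.

The coefficients are locally Lipschitz on $\{h>0\}$, so there is a unique
strong solution in this set up to a lifetime $\zeta$. The negative part
$c_{kl}^-$ is Lipschitz and vanishes on $\{x_k=x_l\}$, so
$c_{kl}^-/(x_k-x_l)$ is bounded. Include these terms in the driving path $w$,
and apply Lemma~\ref{osclemma} with the couplings $c_{kl}^+$. As in Step 4
above, $\E\sup_{s<\zeta\wedge S}|x(s)|^2<\infty$ for every $S$. On
$\{\zeta<\infty\}$ the path $w$ then has a limit at $\zeta$, and by
Lemma~\ref{osclemma} so does $x$. This limit must satisfy $h=0$.

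As in Step 5, it remains to show for each block $I=[k,l]$ that $\Delta_I$
cannot reach zero within \eqref{region} if $\delta'$ is small. Choose
$\delta'$ so that \eqref{rep} holds there for all pairs in $I$. The forces
from inside $I$ then contribute at least
$2c_{kl}/\Delta_I\ge a_I/(2\Delta_I)$ to the drift of $\Delta_I$. The rest of
this drift is $\tilde v_l(x)-\tilde v_k(x)$, where
\[
 \tilde v_i(x)=v_i(x)+\sum_{j\notin I}\frac{c_{ij}(x)}{x_i-x_j}.
\]
Let $\pi$ be the transposition of $k$ and $l$. By \eqref{sym},
$\tilde v_l(x)=\tilde v_k(x_\pi)$. On the segment from $x$ to $x_\pi$, all
denominators in $\tilde v_k$ have modulus at least $\delta$. Hence
\[
 |\tilde v_l(x)-\tilde v_k(x)|\le C|x_\pi-x|=C\Delta_I .
\]
By It\^o's formula, $\log\Delta_I+Cs$ is a local submartingale while $x$ stays
in \eqref{region} and $s<\zeta$. It is bounded above on finite time intervals,
so it cannot tend to $-\infty$ in finite time. Thus $\zeta=\infty$ almost
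surely.
\end{proof}

\end{document}
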